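# Calibration of heavy-tailed FARIMA models in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a stationary FARIMA$(p,d,q)$ model, $0<d<1/2$, can be calibrated by reading only $n^\delta$ of its $n$ observations, chosen adaptively. The noise has tail index $\alpha>\beta:=1/(1-d)$. For iid noises with power-law tails and a smooth density, we determine the optimal rate exponent for all $\alpha$ and $\delta$. For $\delta<1$, it exceeds the usual exponent $\delta/2$ exactly when $\alpha<2+\beta$. If moreover $\alpha<2$, any number of readings much larger than $n^{1-\beta/\alpha}$ yields an asymptotically sufficient subsample, and the exponent $1-\beta/\alpha$ cannot be lowered. For dependent noises that are rapidly mixing and whose large values do not cancel, a closed-form estimator of $d$ attains the rate $n^{-1/\alpha+\eta}$ in time $n^{1-\beta/\alpha+\eta}$, for any $\eta>0$.

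**AMS subject classifications:** Primary 62M10; secondary 62B15, 62L05, 60G70.

**Keywords:** FARIMA models; heavy tails; adaptive subsampling; asymptotic sufficiency; minimax rates.

## 1. Introduction

The FARIMA model of Granger and Joyeux (1980) and Hosking (1981) is the standard linear description of long memory. It is called strong when its noise is independent and identically distributed (iid), and weak when the noise may be dependent. In finance, hydrology and network traffic, the series to which it is fitted are often both very long and heavy-tailed.

For weak models with light enough tails, the Whittle estimator and the least squares estimator (LSE) are asymptotically normal at rate $n^{-1/2}$ (Shao, 2010; Boubacar Maïnassara et al., 2021). For strong models with tail index $\alpha<2$, Kokoszka and Taqqu (1996) obtain the rate $n^{-1/\alpha}$ up to a logarithm. Dependence can destroy this gain. For autoregressions with GARCH-type noise, the LSE has rate $n^{-1+2/\alpha}$ if $2<\alpha<4$ and is inconsistent if $\alpha<2$ (Zhang and Ling, 2015).

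To reduce computation time, Ben Hariz et al. (2022) compute the LSE on the first $n^\delta$ observations, $\delta>1/2$, and correct it by one Newton step on the whole sample. Other accelerations rely on the Fourier transform (Jensen and Nielsen, 2014) or on leverage scores (Eshragh et al., 2022). All these methods read every observation. Sampling schemes that do not depend on the data are studied by Philippe and Viano (2010) and Eldar et al. (2020).

In this paper we ask which $n^\delta$ observations should be read, and whether the others are needed at all. The answer comes from the interplay of long memory and heavy tails. An innovation of size $x$ determines the parameters to within $1/x$. It also leaves a trace of size $xk^{d-1}$ at lag $k$, which stays above the noise level for about $x^\beta$ steps, where $\beta=1/(1-d)$. Large innovations can therefore be detected on a sparse grid and located by bisection. We prove three kinds of results.

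- For rapidly mixing noises whose large values do not cancel, $d$ can be estimated at rate nearly $n^{-1/\alpha}$ from about $n^{1-\beta/\alpha}$ readings (Theorem 1).
- For iid noises with power-law tails, all the parameters can be estimated at rate $n^{-1/\alpha}$ at this cost. If $\alpha<2$ and the noise has a known smooth density, the whole sample can be regenerated from the readings, up to a vanishing total variation error (Theorem 2).
- For iid noises with power-law tails and a smooth density, we find the best rate exponent achievable by any adaptive procedure, for every budget $n^\delta$ and every $\alpha>\beta$ (Theorems 3 and 4).

Several ingredients have precedents. Large innovations govern M-estimators and likelihoods of heavy-tailed autoregressions (Davis et al., 1992; Andrews et al., 2009). Hsing (1993) estimates a moving-average filter from the sample path near its largest excursion, and our estimator (3) uses this idea. Scheffel et al. (2026) study extremal statistics under long memory. These works use the full sample. Successive refinement and change-of-measure lower bounds are familiar in adaptive sensing and change-point search (Haupt et al., 2011; Castro, 2014; Kovács et al., 2024). We also use Richardson extrapolation, Le Cam's discretization device (Le Cam and Yang, 2000) and the randomized telescoping sums of Rhee and Glynn (2015). To our knowledge, the threshold $n^{1-\beta/\alpha}$ and the trade-off between readings and accuracy are new.

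Section 2 defines the procedures and states the results. Section 3 gives examples, and Section 4 contains the proofs.

## 2. Estimation from adaptively chosen observations

### 2.1. Statement of the problem and notations

Consider the model
$$a_\theta(L)(1-L)^dX_t=b_\theta(L)\epsilon_t,\tag{1}$$
where $L$ is the lag operator and $a_\theta,b_\theta$ are polynomials of degrees at most $p,q$ with constant term 1. The vector $\theta\in\mathbb R^{p+q+1}$ collects their other coefficients and $d$. Let $\Theta$ be a compact set on which $0<d<1/2$ and $a_\theta b_\theta$ has no zero in the closed unit disk.

The true value $\theta_0$ is interior to $\Theta$. We assume that $a_{\theta_0}$ and $b_{\theta_0}$ are coprime, and that $\deg a_{\theta_0}=p$ or $\deg b_{\theta_0}=q$. Put
$$\psi_\theta(z)=(1-z)^{-d}\frac{b_\theta(z)}{a_\theta(z)}=\sum_{k\ge0}\psi_k(\theta)z^k,\qquad \frac1{\psi_\theta(z)}=\sum_{k\ge0}\pi_k(\theta)z^k,$$
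with $\psi_k=0$ for $k<0$. Omitted arguments mean $\theta_0$. Throughout,
$$\beta=\frac1{1-d_0}\in(1,2),\qquad \alpha>\beta,$$
where $\alpha$ is the tail index in the assumptions below. This condition makes the stationary solution $X_t=\sum_k\psi_k\epsilon_{t-k}$ well defined.

A *procedure with budget $m$* reads at most $m$ of $X_1,\dots,X_n$, one after another. Each index may depend on the values already read and on independent random numbers. Its *record* $\mathcal R$ is the list of indices and values read. A reading or an elementary operation takes one unit of time.

**The search.** Fix a range $N\le n$ and a width $m\le N$. Let $J\ge0$ be the least integer with $m2^J\ge N$. A block of level $j$ is an integer interval $I=(i2^j,(i+1)2^j]$, and its *probe* is the time $u(I)=(i+2)2^j$. If $I_j(t)$ is the block of level $j$ containing $t$, then
$$2^j\le u(I_j(t))-t<2^{j+1}.$$
Start with the blocks of level $J$ contained in $(0,N-2^J]$. For $r=0,\dots,J$:

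1. Read $X_{u(I)}$ for each current block $I$.
2. Keep the $\lceil m/(r+1)^2\rceil$ blocks with the largest $|X_{u(I)}|$, or all of them if there are fewer.
3. If $r<J$, replace each kept block by its two halves.

The search makes at most $5m+2J$ readings. With linear-time selection, it takes time $O(m+J)$.

**An estimator of $d$.** Fix a small $\kappa>0$, and put $T=[N^\kappa]$ and $R=\lceil2/\kappa\rceil$. Among the probes $t\le N-2^RT$ read by the search, let $\tilde t$ maximize $|X_t|\,|X_{t+T}|^\kappa$. Define
$$\tilde d=1+\sum_{j=0}^Rw_j\log|X_{\tilde t+2^jT}|,\qquad\text{where}\quad \sum_{j=0}^Rw_jz^j=\frac{z-1}{\log2}\prod_{r=1}^{R-1}\frac{z-2^{-r}}{1-2^{-r}}.\tag{2}$$
This estimator does not use $p$ or $q$.

**An estimator of $\theta$.** Put $j_1=[\log_2(J+1)]$, $W=2^{j_1}$ and $k_0=2(p+q+1)$. Read all observations within distance $2W$ of the blocks kept at level $j_1$. Call a point $t\in(W,N-W]$ of these blocks an *onset* if
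$$\max_{1\le i\le W}|X_{t-i}|\le|X_t|^{1/2}.$$
Let $\hat t$ be the onset with the largest $|X_t|$, and let
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{k=1}^{k_0}\Big(\psi_k(\theta)-\frac{X_{\hat t+k}}{X_{\hat t}}\Big)^2.\tag{3}$$
Apart from this minimization, whose size does not depend on $N$, the extra cost is $O(m+J^2)$. Estimators take an arbitrary value when they are undefined.

### 2.2. Asymptotic properties

We begin with dependent noises. Let $\alpha_\epsilon(h)$ denote the strong mixing coefficients of $(\epsilon_t)$.

**(A1)** The noise is strictly stationary and centered, $\mathbb E|\epsilon_0|^s<\infty$ for all $0<s<\alpha$, and $\alpha_\epsilon(h)=O(h^{-A})$ for every $A>0$.

**(A2)** For every $\nu\in(0,1)$ there is $c>0$ such that $\mathbb P(|\epsilon_1+\dots+\epsilon_{[x^\nu]}|>x)\ge x^{-\alpha+c}$ for all large $x$.

Assumption (A2) allows large values to cluster, as long as they do not systematically cancel. No martingale property is required.

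**Theorem 1 (Weak noise).** *Assume (A1) and (A2). There is $\kappa_0>0$, depending only on $\alpha$ and $d_0$, with the following property. If $\kappa\le\kappa_0$, $N\to\infty$ and $m\ge N^{1-\beta/\alpha+\eta}$ for some $\eta>0$, then $\tilde d$ is computed in time $O(m)$ and*
$$\tilde d-d_0=O_{\mathbb P}\big(N^{-1/\alpha+2\kappa}\big).$$

The remaining results concern independent noises.

**(A3)** The noise is iid and centered, and $K^{-1}x^{-\alpha}\le\mathbb P(|\epsilon_0|>x)\le Kx^{-\alpha}$ for some $K$ and all $x\ge1$.

**(A4)** $\epsilon_0$ has a positive $C^\infty$ density $f$, and $f^{(j)}/f$ is bounded for every $j$.

**(A5)** $\epsilon_0$ is distributed as the sum of two independent variables, one of which is a nondegenerate Gaussian.

Let $P_\theta^n$ and $P_\theta^{\mathcal R}$ be the laws of the sample and of the record.

**Theorem 2 (Rate and sufficiency).** *Assume (A3), $m=o(N)$ and $m/N^{1-\beta/\alpha}\to\infty$.*

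*(i) The sequence $N^{1/\alpha}(\hat\theta-\theta)$ is tight, uniformly over true values $\theta$ with $\|\theta-\theta_0\|\le1/\log N$.*

*(ii) Suppose also that $\alpha<2$, that (A4) holds and that $N=n$. Let $\mathcal R$ be the record of the $O(m)$ readings leading to (3). There are Markov kernels $\mathsf K_n$, depending on $f$ but not on $\theta_0$, such that for every $C>0$,*
$$\sup_{\|\theta-\theta_0\|\le Cn^{-1/\alpha}}\big\|P^n_\theta-\mathsf K_nP_\theta^{\mathcal R}\big\|_{TV}\to0 .$$

Thus every full-sample estimator or test, maximum likelihood included, has a counterpart based on $\mathcal R$ with the same local asymptotic behavior.

We turn to the lower bound. Let $\mathbf e_i$ be any coordinate vector of $\mathbb R^{p+q+1}$. For a budget $m\le n$ and $\Delta=\Delta_n>0$, put
$$\Phi_n=\sum_{j\ge0}\min(1,\Delta^24^j)\,\min(n,m2^{j\beta})\,2^{-j\alpha}.$$

**Theorem 3 (Lower bound).** *Assume (A3) and $n^\eta m\Delta^2\to0$ for some $\eta>0$. Suppose either that (A5) holds and $\Phi_n\to0$, or that (A4) holds and $n^\eta\Phi_n\to0$. Then, uniformly over procedures with budget $m$,*
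$$\big\|P^{\mathcal R}_{\theta_0}-P^{\mathcal R}_{\theta_0-\Delta\mathbf e_i}\big\|_{TV}\to0 .$$

### 2.3. Explicit computation of the optimal rate

For $0<\delta\le1$, define
$$
e(\delta)=\begin{cases}
\min\Big\{\dfrac{\delta}{\alpha-\beta},\ \dfrac1\alpha\Big\},&\beta<\alpha\le2,\\[3mm]
\min\Big\{\dfrac{\delta}{\alpha-\beta},\ \dfrac12-\dfrac{(1-\delta)(\alpha-2)}{2\beta}\Big\},&2<\alpha<2+\beta,\\[3mm]
\dfrac\delta2,&\alpha\ge2+\beta .
\end{cases}
$$
In the first two cases, the two branches meet at $\delta=1-\beta/\alpha$.

**Theorem 4 (Optimal exponent).** *Assume (A3) and let $\eta>0$.*

*(i) There is a procedure with budget $n^\delta$ that estimates $\theta_0$ with error $O_{\mathbb P}(n^{-e(\delta)+\eta})$. Its tuning requires $\alpha$ and $d_0$ to within a fixed small tolerance, and nothing else about the noise.*

*(ii) If (A4) or (A5) also holds, then every estimator $\check\theta$ with budget $n^\delta$ satisfies, for every $i$ and for $\Delta=n^{-e(\delta)-\eta}$,*
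$$\liminf_{n\to\infty}\ \max_{\theta\in\{\theta_0,\,\theta_0-\Delta\mathbf e_i\}}\mathbb P_\theta\big(|\check\theta_i-\theta_i|\ge\Delta/2\big)\ge\tfrac12 .$$

When $\alpha>2$ and the budget is large, many innovations must be combined. This is done by the following result.

**Proposition 1.** *Assume (A3) with $\alpha>2$. Let $0<\mu<1/\alpha$, $1<\gamma<\beta$ and $\eta>0$. There is a procedure with budget $n^{1-\mu\gamma+\eta}$ and error $O_{\mathbb P}(n^{-1/2+\mu(\alpha-2)/2+\eta})$.*

**Remark 1.** The rough values needed in Theorem 4(i) can be estimated. Apply (3) with $N=[n^{\delta/2}]$ and $m=[N/\log N]$. The proof of Theorem 2 shows that $\hat\theta$ and $\log|X_{\hat t}|/\log N$ are consistent for $\theta_0$ and $1/\alpha$. After rounding to a fixed fine grid, only finitely many tunings have non-vanishing probability, and each of them is admissible.

**Remark 2.** If $\alpha<2+\beta$, then $\Phi_n\le Km\Delta^{\alpha-\beta}$. Under (A3) and (A5), a budget $o(n^{1-\beta/\alpha})$ therefore cannot distinguish $\theta_0$ from $\theta_0-Cn^{-1/\alpha}\mathbf e_i$, for any $C$. For these noises, the threshold in Theorem 2 is exact, with no logarithmic gap. Under (A3) and (A4), its exponent is exact.

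**Remark 3.** Assumption (A3) implies (A1) and (A2), as shown in Example 1. With budget $n^\delta$ and a suitable $N$, Theorem 1 gives any exponent below $\min\{\delta/(\alpha-\beta),1/\alpha\}$. By Theorem 4(ii), this is optimal over the class (A1)–(A2) when $\alpha\le2$. It is also optimal when $\alpha<2+\beta$ and $\delta\le1-\beta/\alpha$. In these cases, dependence costs nothing in the exponent for $d$. We do not determine the exponent for dependent noises in the other cases.

## 3. Illustrations

**Example 1 (Noises).** Let $H=[x^\nu]$. Under (A3), the $H$ events $\{|\epsilon_i|>2x,\ \sum_{j\le H,j\ne i}|\epsilon_j|\le x\}$ are disjoint and have probability of order $x^{-\alpha}$. This gives (A2).

Now assume only (A1) and $\mathbb P(|\epsilon_0|>x)\ge x^{-\alpha}/K$ for $x\ge1$. Applying mixing to times spaced by $[\sqrt H]$ gives
$$\mathbb P\big(\max_{1\le t\le H}|\epsilon_t|>2x\big)\ge\sqrt H\,x^{-\alpha}/K'.$$
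Hence (A2) holds if the noise is bounded below. By Lévy's inequality, it also holds if the signs are iid, symmetric and independent of the absolute values.

This covers symmetric GARCH noises and their centered squares, under the conditions of Basrak et al. (2002), whenever their tail index exceeds $\beta$. It also covers the noise $\xi_t^2\xi_{t-1}$ of Ben Hariz et al. (2022), when the $\xi_t$ are iid Student variables with $2\alpha$ degrees of freedom.

Student laws and non-Gaussian symmetric stable laws of index $\alpha$ satisfy (A3) and (A4). Their convolutions with a centered Gaussian law satisfy (A3)–(A5).

**Example 2 (Infinite variance).** For $d_0=0.3$ and $\alpha=3/2$, we have $1-\beta/\alpha=1/21$. Under (A3) and (A4), a subsample of size $n^{1/21}\log n$ is asymptotically sufficient and gives the rate $n^{-2/3}$. In the FARIMA$(0,d,0)$ model, $\psi_1=d$, so the ratio $X_{\hat t+1}/X_{\hat t}$ already attains this rate.

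**Example 3 (Initial estimators).** The condition $\delta>1/2$ of Ben Hariz et al. (2022) provides an initial accuracy $o(n^{-1/4})$. In the setting of Theorem 4, $e(\delta)>1/4$ exactly when
$$\delta>\min\{1/2,\ (\alpha-\beta)/4\}.$$
Their choice of subsample thus has the optimal exponent when $\alpha>4$, as their moment assumption requires. For $\alpha=3$ and $d_0=0.4$, the threshold falls to $1/3$.

These statements are asymptotic. We make no claim about finite-sample performance.

## 4. Proofs

The positive constants $K$ and $c$ may change at each occurrence. We write $d$ for $d_0$ when no confusion can arise, and "w.h.p." for "with probability tending to one". Unlabelled norms are Euclidean.

### 4.1. Preliminary results

The following standard estimates hold uniformly near $\theta_0$, for all $R$ and $j$. They follow from the binomial series, Stirling's expansion and convolution with exponentially decreasing sequences:
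$$\psi_k=k^{d-1}\Big(\sum_{r<R}c_rk^{-r}+O(k^{-R})\Big),\qquad c_0=\frac{b_\theta(1)}{a_\theta(1)\Gamma(d)}\ne0,\tag{4}$$
$$\|\partial_\theta^j\psi_k\|\le K\frac{\log^j(k+2)}{(k+1)^{1-d}},\qquad\|\partial_\theta^j\pi_k\|\le K\frac{\log^j(k+2)}{(k+1)^{1+d}}.\tag{5}$$
Similarly, the coefficients $g_k$, $k\ge1$, of $\psi_{\theta'}/\psi_\theta$ satisfy
$$|g_k|\le K\|\theta-\theta'\|\,k^{-1+|d-d'|}.\tag{6}$$

**Lemma 1.** *Under (A1), for $1<s<\alpha$ and real numbers $x_k$,*
$$\Big\|\sum_kx_k\epsilon_k\Big\|_{L^s}\le K\|x\|_{\ell^{s\wedge2}}.$$
*In particular, $X_0\in L^s$ for $s<\alpha$. Under (A3), $\mathbb P(|X_0|>x)\le Kx^{-\alpha}$.*

*Proof.* Let $(\mathcal F_t)$ be the filtration of the noise, and let $s<s'<\alpha$. The inequality of McLeish (1975) states that
$$\|\mathbb E(\epsilon_k\mid\mathcal F_{k-i})\|_{L^s}\le6\,\alpha_\epsilon(i)^{1/s-1/s'}\|\epsilon_0\|_{L^{s'}}.$$
Hence $\epsilon_k=\sum_{i\ge0}D_{k,i}$, where $D_{k,i}=\mathbb E(\epsilon_k\mid\mathcal F_{k-i})-\mathbb E(\epsilon_k\mid\mathcal F_{k-i-1})$ and $\sum_i\|D_{0,i}\|_{L^s}<\infty$. For fixed $i$, the $D_{k,i}$ are martingale differences. Burkholder's inequality bounds $\|\sum_kx_kD_{k,i}\|_{L^s}$ by $K\|x\|_{\ell^{s\wedge2}}\|D_{0,i}\|_{L^s}$, and we sum over $i$. Note that $\psi\in\ell^{s\wedge2}$ for $s>\beta$.

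Under (A3), split each $\epsilon_k$ at level $x\ge1$ and center both parts. Apply Burkholder's and Markov's inequalities with some $s\in(\beta,\alpha)$ to the large parts, and with some $s>\alpha$ to the small parts. In both cases the bound is $Kx^{-s}x^{s-\alpha}$. ∎

Define vectors $\lambda_k$ by $\sum_{k\ge1}\lambda_kz^k=-\partial_\theta\log\psi_{\theta_0}(z)$.

**Lemma 2.** *(i) If $v^\top\lambda_1=\dots=v^\top\lambda_{k_0}$, then $v=0$.*

*(ii) For $\theta\in\Theta$ and $\theta'$ near $\theta_0$, $\sum_{k\le k_0}|\psi_k(\theta)-\psi_k(\theta')|\ge c\|\theta-\theta'\|$.*

*Proof.* We have $\partial_z\log\psi_\theta=P_\theta/Q_\theta$, where $Q_\theta=(1-z)a_\theta b_\theta$ and $P_\theta$ is a polynomial of degree at most $p+q$.

(i) Let $x$ be the common value, and let a dot denote differentiation at $\theta_0$ in the direction $v$. The function $(P/Q)^{\boldsymbol\cdot}+x(1-z)^{-2}$ is $O(z^{k_0})$. It is also a polynomial of degree less than $k_0$ divided by $Q^2$, so it vanishes. Thus $v^\top\lambda_k=x$ for all $k$, and $x=0$ because $\lambda_k\to0$.

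It follows that $\dot b/b-\dot a/a=\dot d\log(1-z)$. Hence $\dot d=0$ and $\dot ba=\dot ab$. By coprimality and the degree condition, $(\dot a,\dot b)$ is a constant multiple of $(a,b)$. Its value at $z=0$ shows that it is zero.

(ii) If $\psi_k(\theta)=\psi_k(\theta_0)$ for $k\le k_0$, then $P_\theta Q_{\theta_0}-P_{\theta_0}Q_\theta$ is $O(z^{k_0})$ and has degree less than $k_0$. So $\psi_\theta=\psi_{\theta_0}$, and $\theta=\theta_0$. By (i), the Jacobian of $(\psi_1,\dots,\psi_{k_0})$ is injective at $\theta_0$. Compactness concludes. ∎

**Lemma 3.** *Assume (A1), and let $\beta<s<\alpha$ and $y>0$. With probability at least $1-Ky^{-s}$, the following holds for all $1\le t\le N-2^{J+1}$ and $j_*\le J$. If*
$$|X_{u(I_j(t))}|\ge y\,2^{(J-j)/\beta}\qquad\text{for }j_*\le j\le J,$$
*then all these blocks $I_j(t)$ are kept by the search.*

*Proof.* There are at most $m2^r$ blocks of level $J-r$. By Lemma 1, the expected number of those with $|X_{u(I)}|\ge y2^{r/\beta}$ is at most $Kmy^{-s}2^{r(1-s/\beta)}$. The probability that this number exceeds $m/(r+1)^2$ for some $r$ is at most
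$$Ky^{-s}\sum_{r\ge0}(r+1)^22^{r(1-s/\beta)}\le Ky^{-s}.$$
Outside this event, every current block above its threshold is kept. ∎

### 4.2. Proof of Theorem 1

We first show that a rare local event leaves the rest of the noise small.

**Lemma 4.** *Assume (A1). Let $b,b'>0$ and $g\ge N^{b'}$. Let $A_t$ be events determined by $(\epsilon_{t+i})_{i_1\le i\le i_2}$, with $\mathbb P(A_t)\le N^{-1+b}$. Let $\mathcal H_t$ be non-random sets of $O(\log N)$ integers. W.h.p., for all $1\le t\le N$ such that $A_t$ occurs and all $h\in\mathcal H_t$,*
$$\Big|X_{t+h}-\sum_{i=i_1-g}^{i_2+g}\psi_{h-i}\epsilon_{t+i}\Big|\le N^{2b}.$$

*Proof.* The difference is the sum of a part with $i<i_1-g$ and a part with $i>i_2+g$. Both are bounded in $L^1$ by Lemma 1. The probability that $A_t$ occurs and that a given part exceeds $N^{2b}/2$ in absolute value is at most $KN^{-1-b}+\alpha_\epsilon(g)$. Sum over $t$ and $h$. ∎

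Fix $\kappa$ small in terms of $\alpha$ and $d$. Then fix $\zeta>0$ small in terms of $\kappa^3$, $\eta$, $\alpha$ and $d$. By Lemma 1, w.h.p.
$$\max_{|t|\le2N}\big(|\epsilon_t|\vee|X_t|\big)\le N^{1/\alpha+\zeta}.\tag{7}$$

**Step 1: the search finds a large cluster.** Let $x=N^{1/\alpha-\zeta}$ and $H=[x^\nu]$, with $\nu$ so small that $H\le N^{\zeta/2}$. Put $A_t=\{|\epsilon_{t+1}+\dots+\epsilon_{t+H}|>x\}$. By (A2), and by Markov's inequality with $s$ close to $\alpha$,
$$x^{-\alpha+c}\le\mathbb P(A_t)\le N^{-1+2\alpha\zeta}.$$

Let $g=[x^{\nu'}]\le H$. The sum of the $|\epsilon_{t+i}|$ over $i\in[1-g,0]\cup[H+1,H+g]$ exceeds $x/2$ with probability at most $Kg^sx^{-s}$. This is $o(x^{-\alpha+c})$ when $\nu'$ and $\alpha-s$ are small. So the event $A'_t$, that $A_t$ occurs and this sum is at most $x/2$, has probability at least $x^{-\alpha}$.

Take times spaced by $4H$ in $[N/4,N/2]$. The probability that $A'_t$ occurs at none of them is at most
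$$(1-x^{-\alpha})^{N/(20H)}+N\alpha_\epsilon(H)\to0.$$
Let $\tau\in[N/4,N/2]$ be a time at which $A'_\tau$ occurs.

For $h\ge N^{4\zeta}$ and $|i|\le2H$, (4) gives $\psi_{h-i}=h^{d-1}(c_0+O(H/h))$. Since $H^2N^{1/\alpha+\zeta}/h=o(x)$, (7) yields
$$\Big|\sum_{i=1-g}^{H+g}\psi_{h-i}\epsilon_{\tau+i}\Big|\ge cxh^{d-1}.$$

Let $j_*$ be the least integer with $2^{j_*}\ge N^{4\zeta}$, and put $t^*=u(I_{j_*}(\tau))$. Apply Lemma 4 to the lags that lead to $t^*$, to $t^*+T$, and to the probes of $I_j(\tau)$ for $j_*\le j\le J$. At these lags,
$$xh^{d-1}\ge c\min\big(N^{\eta/\beta-\zeta},\,N^{1/\alpha-\zeta-\kappa}\big),$$
which dominates the error $N^{4\alpha\zeta}$. Hence $|X_{\tau+h}|\ge cxh^{d-1}$ at all of them.

If $j_*\le J$, Lemma 3 with $y=cx2^{-J/\beta}\to\infty$ shows that $t^*$ is read w.h.p. If $j_*>J$, then $t^*$ is one of the initial probes. In both cases,
$$|X_{t^*}|\ge N^{1/\alpha-6\zeta},\qquad|X_{t^*+T}|\ge N^{1/\alpha-2\zeta}T^{d-1}.$$
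Compare the criterion at $\tilde t$ and at $t^*$, using (7) and $\zeta\le\kappa^3/9$. This gives w.h.p.
$$|X_{\tilde t}|\ge N^{1/\alpha-2\kappa^2},\qquad|X_{\tilde t+T}|\ge N^{1/\alpha-\kappa^2}T^{d-1}.\tag{8}$$

**Step 2: a large value has a nearby cause.** Let $\ell=[N^{\kappa/8}]$ and $\omega_s=1-d-1/(s\wedge2)$, so that $\omega_\alpha>0$. By Lemma 1, $\|\sum_{i>\ell}\psi_i\epsilon_{t-i}\|_{L^s}\le K\ell^{-\omega_s}$. The probability that this sum exceeds $N^{1/\alpha-2\kappa^2}/2$ in absolute value for some $1\le t\le N$ is therefore at most
$$KN^{1-s/\alpha+2s\kappa^2-s\omega_s\kappa/8}.$$
This tends to zero if $\kappa<\omega_\alpha/16$ and $s$ is close to $\alpha$.

So w.h.p. the event $\{|\sum_{i\le\ell}\psi_i\epsilon_{t-i}|\ge N^{1/\alpha-2\kappa^2}/2\}$ occurs at $t=\tilde t$. At a fixed $t$, its probability is at most $N^{-1+3\alpha\kappa^2}$. Lemma 4 gives, for $h=T,2T,\dots,2^RT$,
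$$X_{\tilde t+h}=\sum_{i=-2\ell}^{\ell}\psi_{h-i}\epsilon_{\tilde t+i}+O(N^{6\alpha\kappa^2}).$$

**Step 3: extrapolation.** Expand $\psi_{h-i}$ by (4) and the binomial series, and put $V=\ell N^{1/\alpha+\zeta}$. There are random numbers $s_r$, not depending on $h$, with $|s_r|\le KV\ell^r$ and
$$X_{\tilde t+h}=h^{d-1}\Big(\sum_{r<R}s_rh^{-r}+O\big(V(\ell/h)^R\big)\Big)+O(N^{6\alpha\kappa^2}).$$
Both $V\ell/T$ and $N^{6\alpha\kappa^2}T$ are $o(N^{1/\alpha-\kappa^2})$. Taking $h=T$ and using (8) gives $|s_0|\ge N^{1/\alpha-\kappa^2}/2$. Hence, for $r\ge1$,
$$\frac{V\ell^r}{|s_0|h^r}\le K\Big(\frac{\ell^2N^{2\kappa^2}}{T}\Big)^r\le KN^{-r\kappa/2}.$$
Expanding the logarithm, we obtain numbers $s'_r$, not depending on $h$, such that
$$\log|X_{\tilde t+h}|=(d-1)\log h+\sum_{r=0}^{R-1}s'_rh^{-r}+O\big(N^{-R\kappa/2}+N^{-1/\alpha+2\kappa}\big).$$
By (2), $\sum_jw_j2^{-jr}=0$ for $0\le r<R$, and $\sum_jjw_j\log2=1$. Since $R\kappa/2\ge1$, the theorem follows. ∎

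### 4.3. Proof of Theorem 2

Put $M=N^{1/\alpha}$, and define
$$\mathcal B_u=\{1\le\tau\le N:|\epsilon_\tau|>uM\},\qquad\epsilon_t^W(\theta)=\sum_{i=0}^W\pi_i(\theta)X_{t-i}.$$
Here $W\to\infty$ and $W=O(\log N)$. For fixed $u>0$, we have $\mathbb E|\mathcal B_u|\le Ku^{-\alpha}$ and, for large $N$, $\mathbb P(\mathcal B_u=\emptyset)\le\exp(-u^{-\alpha}/K)$.

**Lemma 5.** *Fix $u>0$ and $k\ge0$.*

*(a) W.h.p., the intervals $[\tau-2W,\tau+2W]$, $\tau\in\mathcal B_u$, are disjoint and entirely read, and every $\tau\in\mathcal B_u$ is an onset.*

*(b) $\max_{\tau\in\mathcal B_u}|X_{\tau+k}-\psi_k\epsilon_\tau|=O_{\mathbb P}(1)$ and $\max_{\tau\in\mathcal B_u}|\epsilon^W_{\tau+k}-\epsilon_{\tau+k}|=o_{\mathbb P}(1)$.*

*(c) $\max_{1\le t\le N}|\epsilon_t^W-\epsilon_t|=o_{\mathbb P}(M)$.*

*Proof.* If each event $E_\tau$ is independent of $\epsilon_\tau$, then
$$\mathbb P(E_\tau\text{ occurs for some }\tau\in\mathcal B_u)\le Ku^{-\alpha}\max_\tau\mathbb P(E_\tau).\tag{9}$$
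The variable $X_{\tau+h}-\psi_h\epsilon_\tau$ is independent of $\epsilon_\tau$, and bounded in $L^1$ uniformly in $h$. For $W\ge k$, the variable $\epsilon_{\tau+k}-\epsilon^W_{\tau+k}=\sum_{i>W}\pi_iX_{\tau+k-i}$ is independent of $\epsilon_\tau$ and has $L^1$ norm $O(W^{-d})$. This proves (b).

For $\tau\in\mathcal B_u$ and $j_1\le j\le J$, (4) shows that $\epsilon_\tau$ contributes at least $2y2^{(J-j)/\beta}$ in absolute value to the probe of $I_j(\tau)$, where
$$y=cuM2^{-J/\beta}\ge c'u\,(m/N^{1-\beta/\alpha})^{1/\beta}\to\infty.$$
By (9), with probability $1-O(1/y)$ the other innovations contribute at most $y2^{(J-j)/\beta}$, for all these $\tau$ and $j$. W.h.p., the points of $\mathcal B_u$ are more than $4W$ apart, and at distance more than $2^{J+2}$ from both ends of the range. Lemma 3 then shows that their blocks of level $j_1$ are kept. By (9) again, w.h.p. $\max_{1\le i\le W}|X_{\tau-i}|\le M^{1/3}$ for all $\tau\in\mathcal B_u$. Together with (b), this proves (a).

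The maximum in (c) is at most
$$KW^{-d}\max_{|t|\le N}|X_t|+K\sum_{t<-N}|t|^{-1-d}|X_t|.$$
This is $o_{\mathbb P}(M)$ by the tail bound of Lemma 1. ∎

**Proof of (i).** Choose $u$ so small that $\mathcal B_u\neq\emptyset$ with probability close to one. On that event, Lemma 5 gives $|X_{\hat t}|\ge uM/2$ w.h.p. Since $\hat t$ is an onset, $\epsilon^W_{\hat t}=X_{\hat t}+O(|X_{\hat t}|^{1/2})$. By (c), $\hat t\in\mathcal B_{u/4}$ w.h.p. By (b),
$$X_{\hat t+k}/X_{\hat t}=\psi_k+O_{\mathbb P}(1/M),\qquad k\le k_0.$$
Lemma 2(ii) concludes. All the bounds are uniform over $\|\theta-\theta_0\|\le1/\log N$, because $2^{J|d-d_0|}$ stays bounded there.

**Proof of (ii).** Take any sequence $\theta=\theta_0+O(1/M)$, and put $\rho=-\log f$. Then $\rho'$ and $\rho''$ are bounded, and $\mathbb E\rho'(\epsilon_0)=0$.

Enlarge the sample by adding $(\epsilon_t)_{t\le0}$, whose law does not depend on $\theta$. The variables
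$$r_t(\theta)=\sum_{i=0}^{t-1}\pi_i(\theta)\Big(X_{t-i}-\sum_{j\le0}\psi_{t-i-j}(\theta)\epsilon_j\Big),\qquad1\le t\le n,$$
equal $\epsilon_t$ under $\mathbb P_\theta$. The difference $v_t=r_t(\theta)-r_t(\theta_0)$ is predictable. The Jacobians equal one, so the enlarged likelihood ratio $\mathcal L$ of $\theta$ to $\theta_0$ satisfies
$$\log\mathcal L=\sum_{t=1}^n\big\{\rho(r_t(\theta_0))-\rho(r_t(\theta_0)+v_t)\big\}.$$
We work under $\mathbb P_{\theta_0}$ unless stated otherwise.

*Step 1: only large innovations matter.* Let $g_k$ be the coefficients of $\psi_{\theta_0}/\psi_\theta$. Then
$$v_t=\sum_{k=1}^{t-1}g_k\epsilon_{t-k}+\sum_{i=0}^{t-1}\pi_i(\theta)D_{t-i},\qquad D_t=\sum_{j\le0}\big(\psi_{t-j}(\theta_0)-\psi_{t-j}(\theta)\big)\epsilon_j.$$
By (6), $|g_k|\le K/(Mk)$ for $k\le n$. Take $s<\alpha$ close to $\alpha$, and $d'>d_0$ close to $d_0$. By (5) and Lemma 1,
$$\sum_{t=1}^n\mathbb E|D_t|^s\le Kn^{2-s/\alpha-s(1-d')}\to0,$$
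because $\alpha(1-d_0)>1$. Since $s<2$ and $\pi\in\ell^1$, the second part of $v$ has Euclidean norm $o_{\mathbb P}(1)$.

Let $\chi$ be the odd continuous function equal to $0$ on $[0,uM]$, equal to $x$ for $x\ge2uM$, and affine in between. For fixed $k_1$, put
$$\check v_t=\sum_{k=1}^{k_1\wedge(t-1)}g_k\chi(\epsilon_{t-k}).$$
By (A3), $\mathbb E(\epsilon_0-\chi(\epsilon_0))^2\le K(uM)^{2-\alpha}$ and $\mathbb E|\chi(\epsilon_0)|\le K(uM)^{1-\alpha}$. Separating variance and mean gives
$$\sum_{t=1}^n\mathbb E\Big(\sum_{k=1}^{t-1}g_k\big(\epsilon_{t-k}-\chi(\epsilon_{t-k})\big)\Big)^2\le Ku^{2-\alpha}+Ku^{2-2\alpha}\frac{\log^2n}{n}.$$
The triangle inequality gives
$$\mathbb E\Big\|\Big(\sum_{k_1<k<t}g_k\chi(\epsilon_{t-k})\Big)_{t\le n}\Big\|\le\frac{Kn\,\mathbb E|\chi(\epsilon_0)|}{M\sqrt{k_1+1}}\le\frac{Ku^{1-\alpha}}{\sqrt{k_1+1}}.$$
So $\|v-\check v\|$ is arbitrarily small in probability if we take $u$ small, then $k_1$ large, then $n$ large. The case $k_1=0$ shows that $\|v\|=O_{\mathbb P}(1)$. Exchanging $\theta$ and $\theta_0$ shows that $\|v\|$ is also tight under $\mathbb P_\theta$.

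*Step 2: contiguity.* For any predictable $v'$, Taylor's formula gives
$$\sum_t\{\rho(\epsilon_t+v_t)-\rho(\epsilon_t+v'_t)\}=\sum_t\rho'(\epsilon_t)(v_t-v'_t)+O\big(\|v-v'\|(\|v\|+\|v'\|)\big).\tag{10}$$
By stopping, for all $x,y>0$ the martingale sum on the right exceeds $x$ in absolute value with probability at most $Ky^2/x^2+\mathbb P(\|v-v'\|>y)$.

Taking $v'=0$ shows that $\log\mathcal L$ is tight under $\mathbb P_{\theta_0}$. By symmetry, it is tight under $\mathbb P_\theta$. The two sequences of laws are therefore mutually contiguous, and $\mathcal L$ is uniformly integrable.

*Step 3: the record determines the likelihood ratio.* Take $v'=\check v$ in (10), and recall that the points of $\mathcal B_u$ are well separated. We find that $\log\mathcal L$ is approximated arbitrarily well in probability by
$$\sum_\tau\sum_{k=1}^{k_1}\big\{\rho(\epsilon_{\tau+k})-\rho(\epsilon_{\tau+k}+g_k\chi(\epsilon_\tau))\big\}.$$
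In this sum, replace $\epsilon$ by $\epsilon^W$, and keep only the $\tau$ for which $[\tau-W,\tau+W]$ has been read. The result is a function of $\mathcal R$. By Lemma 5(a) and (c), w.h.p. both sums reduce to $\tau\in\mathcal B_{u/2}$. By Lemma 5(b), they differ by $o_{\mathbb P}(1)$, since $\rho$ and $\chi$ are Lipschitz.

By uniform integrability, the $L^1$ distance from $\mathcal L$ to the functions of $\mathcal R$ tends to zero. Hence $\mathbb E|\mathcal L-\mathbb E(\mathcal L\mid\mathcal R)|\to0$. Let $P^n_\theta(\cdot\mid\mathcal R)$ be the conditional law of the sample given the record. Discarding the added variables, we obtain
$$\mathbb E_\theta\big\|P^n_\theta(\cdot\mid\mathcal R)-P^n_{\theta_0}(\cdot\mid\mathcal R)\big\|_{TV}\to0.\tag{11}$$

*Step 4: a kernel that does not depend on $\theta_0$.* Round $\hat\theta$ to a point $\bar\theta$ of $M^{-1}\mathbb Z^{p+q+1}$. Let $\mathsf K_n$ draw from $P^n_{\bar\theta}(\cdot\mid\mathcal R)$, or arbitrarily if this law is undefined.

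By (i), with probability close to one, $\bar\theta$ belongs to a non-random set of boundedly many points $\theta'=\theta_0+O(1/M)$. By (11) and contiguity, for each such $\theta'$,
$$\|P^n_{\theta'}(\cdot\mid\mathcal R)-P^n_\theta(\cdot\mid\mathcal R)\|_{TV}\to0\quad\text{in }\mathbb P_\theta\text{-probability}.$$
The same therefore holds with $\bar\theta$ in place of $\theta'$. Taking expectations proves (ii). ∎

### 4.4. Proof of Theorem 3

By conditioning on its random numbers, we may assume that the procedure is deterministic and never repeats a reading. Let $S$ be the set of indices read. A subscript $S$ denotes restriction to $S$.

**Lemma 6.** *Apply a procedure with budget $m$, which may stop early, to a nondegenerate Gaussian vector.*

*(a) Suppose that the covariance satisfies $\Sigma\ge\sigma^2I$, and shift the mean by $h$. The Kullback–Leibler divergence between the laws of the two records is at most $\mathbb E\|h_S\|^2/(2\sigma^2)$. Their total variation distance is at most $\mathbb P(\|h_S\|^2>x\sigma^2)+\sqrt x$ for every $x>0$. Here $\mathbb E$ and $\mathbb P$ refer to the unshifted law.*

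*(b) Consider a common mean and two covariances $\Sigma\pm E$, with $-x\Sigma\le E\le x\Sigma$ and $x\le1/2$. The Hellinger affinity of the laws of the two records is at least $1-x^2m$.*

*Proof.* The density of the record is the Gaussian marginal density on $S$, evaluated at the values read. The standardized prediction errors $z_i$ of the successive readings are iid standard Gaussian.

(a) By Cholesky factorization in the order of reading, the log-likelihood ratio is $\sum_i(y_iz_i+y_i^2/2)$. The $y_i$ are predictable, and
$$\sum_iy_i^2=h_S^\top\Sigma_S^{-1}h_S\le\|h_S\|^2/\sigma^2.$$
This gives the first claim. For the second, stop just before $\|h_S\|^2$ would exceed $x\sigma^2$, and apply Pinsker's inequality to the stopped records. The distance between the full records exceeds the distance between the stopped ones by at most the $\mathbb P$-probability of stopping.

(b) Let $B=\Sigma_S^{-1/2}E_S\Sigma_S^{-1/2}$, and let $z$ be the centered vector of readings multiplied by $\Sigma_S^{-1/2}$. The densities $p_\pm$ and $p$ of the record under $\Sigma\pm E$ and $\Sigma$ satisfy
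$$\frac{\sqrt{p_+p_-}}{p}=\det(I-B^2)^{-1/4}\exp\Big(-\tfrac12z^\top B^2(I-B^2)^{-1}z\Big)\ge1-x^2\|z\|^2.$$
Under $p$, $\|z\|^2=\sum_iz_i^2$ has expectation at most $m$. ∎

Write $\epsilon_t=G_t+Z_t$, where $(G_t)$ and $(Z_t)$ are independent centered iid sequences, $G_t\sim\mathcal N(0,\sigma^2)$, and $\mathbb P(|Z_t|>x)\le Kx^{-\alpha}$. We allow these laws to depend on $n$, with $K$ fixed and $n^{-\eta/4}\le\sigma^2\le1$. We first prove the conclusion under the conditions
$$n^\eta m\Delta^2\to0,\qquad\sigma^{-4}\Phi_n\to0.\tag{12}$$
This covers case (A5). Put $\theta_1=\theta_0-\Delta\mathbf e_i$. Given $Z$, the sample under $\theta_j$ is Gaussian with mean $\psi(\theta_j)*Z$. Its covariance satisfies $\Sigma_j\ge c\sigma^2I$, because $|\psi_{\theta_j}|$ is bounded below on the unit circle.

Say that $\tau$ is *hit* if some $t\in S$ satisfies $1\le t-\tau+1\le|Z_\tau|^\beta$. The key point is that adaptivity does not help to hit large innovations.

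**Lemma 7.** *For $|x|\ge1$, $\ \sum_\tau\mathbb P_{\theta_0}(\tau\text{ is hit}\mid Z_\tau=x)\le K\sigma^{-2}m|x|^\beta$.*

*Proof.* Put $u_k=\min(1,x^2(k+1)^{2d-2})$ for $k\ge0$, and $u_k=0$ for $k<0$. Since $d<1/2$, we have $\sum_ku_k\le K|x|^\beta$.

Fix $\tau$. Choose a constant $A$ with $\mathbb P(|Z_\tau|\le A)\ge1/2$, and let $\mathbb Q=\mathbb P(\cdot\mid|Z_\tau|\le A)$, so that $\mathbb Q\le2\mathbb P$. Stop the procedure just before it first reads a time $t$ with $1\le t-\tau+1\le|x|^\beta$. Let $D$ be the event that this happens. It is determined by the stopped record, and $\mathbb Q(D)\le\mathbb E_{\mathbb Q}\sum_{t\in S}u_{t-\tau}$.

Under $\mathbb Q$, replacing $Z_\tau$ by $x$ shifts $X_t$ by $(x-Z_\tau)\psi_{t-\tau}$. At every time read before stopping, the square of this shift is at most $Ku_{t-\tau}$. Apply Lemma 6(a) conditionally on $Z$. The divergence between the stopped records is at most $K\sigma^{-2}\mathbb E_{\mathbb Q}\sum_{t\in S}u_{t-\tau}$.

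The squared Hellinger distance is at most the divergence, so any two laws satisfy $P(D)\le2Q(D)+2\,\mathrm{KL}(Q,P)$. Therefore
$$\mathbb P(D\mid Z_\tau=x)\le K\sigma^{-2}\,\mathbb E\sum_{t\in S}u_{t-\tau}.$$
The law on the right does not depend on $\tau$, and summing over $\tau$ gives the result. ∎

**Step 1: changing the mean.** Let $h=(\psi(\theta_1)-\psi(\theta_0))*Z$ and $\bar\psi_k=(k+1)^{d-1}\log(k+2)$. By (5), $|\psi_k(\theta_1)-\psi_k(\theta_0)|\le K\Delta\bar\psi_k$. Also, $\bar\psi\in\ell^s$ for all $s>\beta$.

Put $y=n^{\eta/8}$. For $1\le t\le n$ and $\tau\le t$, call the pair $(\tau,t)$ *strong* if $|Z_\tau|\bar\psi_{t-\tau}>y$. W.h.p., the following three properties hold.

1. No strong pair has $\tau\le-n$. Indeed, $\sum_{k\ge n}\bar\psi_k^\alpha\to0$.
2. Each $t$ belongs to fewer than $K_0$ strong pairs, for a large constant $K_0$. By independence, the contrary has probability at most $n(Ky^{-\alpha})^{K_0}$.
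3. For each $t$, the other pairs contribute at most $K\Delta y\log n$ to $|h_t|$.

For the third property, the terms are independent and bounded by $K\Delta y$. Take $s\in(\beta,\alpha\wedge2)$. Their absolute means sum to at most $K\Delta y^{1-s}\sum_k\bar\psi_k^s$, and their variances to at most $K\Delta^2y^{2-s}\sum_k\bar\psi_k^s$. Bernstein's inequality and a union bound apply.

If $(\tau,t)$ is strong, $\tau>-n$ and $t\in S$, then $\tau$ is hit, because $y\ge\log(2n+2)$. Since $\bar\psi\in\ell^2$, we get w.h.p.
$$\|h_S\|^2\le K\Delta^2my^2\log^2n+K\sum_{-n<\tau\le n}\Delta^2Z_\tau^2\,\mathbf 1\{\tau\text{ is hit}\}.$$
The first term is $o(\sigma^2)$. For the second, Lemma 7 and a dyadic decomposition give
$$
\begin{aligned}
\mathbb E\sum_{-n<\tau\le n}\min(1,\Delta^2Z_\tau^2)\mathbf 1\{\tau\text{ is hit}\}
&\le\frac K{\sigma^2}\,\mathbb E\big[\min(1,\Delta^2Z_0^2)\min(n,m|Z_0|^\beta);\,|Z_0|\ge1\big]\\
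&\le K\sigma^{-2}\Phi_n=o(\sigma^2).
\end{aligned}
$$
Thus $\|h_S\|^2=o_{\mathbb P}(\sigma^2)$. By Lemma 6(a), applied conditionally on $Z$, changing the mean changes the law of the record by $o(1)$.

**Step 2: changing the covariance.** The functions $f_j(\omega)=|\psi_{\theta_j}(e^{\mathrm i\omega})|^2$ satisfy
$$|f_1-f_0|\le K\Delta\,(1+|\log|\omega||)\,f_0.$$
Let $v\in\mathbb R^n$ have Fourier transform $\hat v$. Split $\int|\hat v|^2|f_1-f_0|$ at $|\omega|=n^{-1/(1-2d)}$, and use $|\hat v|^2\le n\|v\|^2$ on the inner part. This gives
$$|v^\top(\Sigma_1-\Sigma_0)v|\le K\Delta\log n\;v^\top\Sigma_0v.$$
By Lemma 6(b), the affinity of the records is at least $1-Km\Delta^2\log^2n$, which tends to one. This proves the conclusion under (12).

**Step 3: smooth densities.** Assume (A4), and put $\sigma^2=n^{-\eta/4}$, so that (12) holds. For a fixed large $R$, let
$$f_\sigma=\sum_{j<R}\frac{(-\sigma^2/2)^j}{j!}f^{(2j)},\qquad\tilde f=f_\sigma*\mathcal N(0,\sigma^2).$$
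For large $n$, $f_\sigma$ is a centered probability density bounded by $2f$. Differentiating $\tilde f$ with respect to $\sigma^2$ gives a telescoping sum, so $\|\tilde f-f\|_{L^1}\le K\sigma^{2R}$. Steps 1 and 2 apply to the noise with density $\tilde f$. It remains to compare the samples generated by $f$ and $\tilde f$, under either parameter.

By Lemma 1, if $A$ is large, the innovations before time $-n^A$ contribute a vector of norm $O_{\mathbb P}(\sigma/n)$ to either sample. For $R$ large, the two noises can be coupled to agree on $[-n^A,n]$ w.h.p. Finally, $G_1,\dots,G_n$ contribute to the $\tilde f$-sample an independent Gaussian vector with covariance at least $\sigma^2\|\pi\|_{\ell^1}^{-2}I$. Exchanging the remote contributions therefore costs $o(1)$ in total variation. ∎

### 4.5. Proof of Proposition 1

We construct an estimating function carried by the innovations larger than $M=n^\mu$. We then evaluate it by random sampling, in a way that avoids the selection bias of a search.

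Put $Q=nM^{-\alpha}$. The target accuracy is $1/(M\sqrt Q)$, which is smaller than $n^{-1/\alpha}$. Let $h=n^{-\nu}$ with $\max(\mu,1/\alpha-\mu)<\nu<1/\alpha$. Let $\mathcal V$ be the ball with center $\theta_0$ and radius $2h$. Theorem 2(i), with range $n$ and width $[n^{1-\mu\gamma}]$, provides $\hat\theta=\theta_0+o_{\mathbb P}(h)$.

Let $B$ be the largest power of 2 not exceeding $M^\gamma$. Below, $I$ ranges over the blocks of length $B$ contained in $(n/3,2n/3)$.

**Step 1: the estimating function.** Let $\varphi=\arctan$. Let $\chi$ be smooth, odd and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. With $\epsilon_t(\theta)=\sum_{i\ge0}\pi_i(\theta)X_{t-i}$, define
$$F_\tau(\theta)=\mathbf 1\{|X_\tau|>M/4\}\,\chi\Big(\frac{\epsilon_\tau(\theta)}M\Big)\Big(\varphi(\epsilon_{\tau+k}(\theta))-\varphi(\epsilon_{\tau+k_0}(\theta))\Big)_{1\le k<k_0}.$$
Put $F_I=\sum_{\tau\in I}F_\tau$ and $F=\sum_IF_I$. The vector $F_\tau(\theta_0)$ is $\mathcal F_{\tau+k_0}$-measurable and centered given $\mathcal F_\tau$. Its second moment is $O(M^{-\alpha})$. Hence
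$$F(\theta_0)=O_{\mathbb P}(\sqrt Q).\tag{13}$$

On $\mathcal V$, each derivative of $\epsilon_t(\theta)$ is bounded by $KU_t$, where $U_t=\sum_{i\ge1}i^{-1-d_0/2}|X_{t-i}|$. Let $\Omega_n$ be the event on which

- $\max_{1\le t\le n}\sup_{\mathcal V}|\epsilon_t(\theta)-\epsilon_t|\le M/4$, and
- each $I$ contains at most $K_0$ times with $|\epsilon_\tau|>M/2$.

For large $K_0$, $\Omega_n$ holds w.h.p. Indeed, $\max_tU_t=O_{\mathbb P}(n^{1/s})$ for all $s<\alpha$, and $BM^{-\alpha}\le n^{-c}$. On $\Omega_n$, only the times with $|\epsilon_\tau|>M/2$ contribute to $F$.

Set $\lambda_0=0$. For $0\le k\le k_0$ and $\theta\in\mathcal V$,
$$\partial_\theta\epsilon_{\tau+k}(\theta)=\lambda_k\epsilon_\tau+O(U'_\tau+h|\epsilon_\tau|),$$
where $U'_\tau\ge0$ is independent of $\epsilon_\tau$ and bounded in $L^2$. Let $D_\tau$ be the matrix with rows
$$\chi(\epsilon_\tau/M)\,\epsilon_\tau\,\big(\varphi'(\epsilon_{\tau+k})\lambda_k-\varphi'(\epsilon_{\tau+k_0})\lambda_{k_0}\big)^\top,\qquad 1\le k<k_0.$$
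On $\Omega_n$,
$$\sup_{\mathcal V}\|\partial_\theta F_\tau-D_\tau\|\le K\mathbf 1\{|\epsilon_\tau|>M/2\}\Big(U'_\tau+h(|\epsilon_\tau|+U'_\tau)^2+|\epsilon_\tau|\mathbf 1\{|X_\tau-\epsilon_\tau|>M/4\}\Big).$$
The right side has expectation $O(M^{-\alpha}+hM^{2-\alpha})=o(M^{1-\alpha})$. The $D_\tau$ are $k_0$-dependent, with second moments $O(M^{2-\alpha})$. Therefore
$$\sup_{\mathcal V}\|\partial_\theta F-c_n\Lambda\|=o_{\mathbb P}(c_n),\qquad c_n\asymp QM,\tag{14}$$
where $\Lambda$ has rows $(\lambda_k-\lambda_{k_0})^\top$. By Lemma 2(i), $\Lambda$ is injective.

**Step 2: approximations of increasing cost.** Let $0\le l\le l_1=[\log_2(n/4)]$. Call $\tau$ *$l$-visible* if $|X_\tau|>M/4$ and
$$|X_{u(I_j(\tau))}|\ge M2^{-j/\gamma}\quad\text{whenever }\log n\le2^j\le B2^{-l}.\tag{15}$$
Define $F_{I,l}(\theta)$ in three stages. Replace the residuals in $F_\tau(\theta)$ by $\epsilon_t^W(\theta)$, with $W=k_0+2^l$. Sum over the $l$-visible $\tau\in I$. Project the result on the centered ball of radius $\log n$.

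To list the visible points, descend through the levels in (15), discarding the blocks that fail, and read the surviving blocks entirely. At each level $j$, the expected number of sub-blocks of $I$ that pass is at most $K(B/2^j)2^jM^{-\gamma}\le K$. The expected number of visible points in $I$ is also at most $K$. So $F_{I,l}$ costs at most $K2^l\log n$ readings in expectation, and these readings do not depend on $\theta$.

There are two sources of error. First, suppose that $|\epsilon_\tau|>M/2$. Since $\gamma<\beta$, for large $n$ this innovation contributes at least $2M2^{-j/\gamma}$ in absolute value to each probe in (15). Given $\epsilon_\tau$, the probability that (15) fails is therefore at most
$$K\sum_{2^j\le B2^{-l}}2^jM^{-\gamma}\le K2^{-l}.\tag{16}$$

Second, let $Y_{t,l}=\sup_{\mathcal V}|\epsilon_t^W(\theta)-\epsilon_t(\theta)|$. We have $\sum_k|\psi_k\psi_{k+i}|\le K(1+|i|)^{2d-1}$ and
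$$\sum_{i,i'>W}(ii')^{-1-d}(1+|i-i'|)^{2d-1}\le K/W.$$
Let $2\le s<\alpha$. By Lemma 1 and (5), the $j$-th derivative of $\epsilon_t^W(\theta)-\epsilon_t(\theta)$ at $\theta_0$ has $L^s$ norm at most $KW^{-1/2}\log^jW$. Apply Taylor's formula to an order $R$ with $h^R\le n^{-1/2}$, bounding the remainder by $Kh^RU_t$. This gives
$$\|Y_{t,l}\|_{L^s}\le K2^{-l/2}.\tag{17}$$
Moreover, $Y_{\tau+k,l}$ is independent of $\epsilon_\tau$ for $k\le k_0$.

On $\Omega_n$, the vector $F_I$ is bounded by a constant, so the projection can only reduce the error. If in addition $\max_{t\in I}Y_{t,l}\le M/4$, then
$$\sup_{\mathcal V}\|F_{I,l}-F_I\|\le K\sum_{\tau\in I}\mathbf 1\{|\epsilon_\tau|>M/2\}\Big(\mathbf 1\{(15)\text{ fails at }\tau\}+\sum_{k=0}^{k_0}Y_{\tau+k,l}\Big),$$
and this sum has at most $K_0$ nonzero terms. The event $\max_{t\in I}Y_{t,l}>M/4$ has probability at most $KBM^{-s}2^{-l}$, and on $\Omega_n$ the error never exceeds $2\log n$.

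Use (16) and (17) with $s$ close to $\alpha$. For every $\zeta>0$,
$$\sum_I\mathbb E\Big[\mathbf 1_{\Omega_n}\sup_{\mathcal V}\|F_{I,l}-F_I\|^2\Big]\le KQ\,2^{-l}n^\zeta.\tag{18}$$
For $l=l_1$, condition (15) is empty. Taking first moments gives
$$\sum_I\mathbb E\Big[\mathbf 1_{\Omega_n}\sup_{\mathcal V}\|F_{I,l_1}-F_I\|\Big]\le KQn^{-1/2}+o(1)\le K\sqrt Q.\tag{19}$$

**Step 3: randomization.** Let $\xi_{I,l}$ be independent Bernoulli variables with mean $2^{-l}$, drawn afresh at each evaluation. With $F_{I,-1}=0$, put
$$\hat F(\theta)=\sum_I\sum_{l=0}^{l_1}2^l\xi_{I,l}\big(F_{I,l}(\theta)-F_{I,l-1}(\theta)\big).$$
One evaluation costs $O((n/B)\log^2n)$ readings in expectation. Given the data, its mean is $\sum_IF_{I,l_1}(\theta)$. By (18), its conditional variance is $O_{\mathbb P}(Qn^\zeta\log n)$, uniformly on $\mathcal V$.

Consider $O(\log n)$ evaluations at successively chosen points of $\mathcal V$. By (19) and the conditional Chebyshev inequality, w.h.p. they all satisfy
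$$\|\hat F(\theta)-F(\theta)\|\le n^\zeta\sqrt Q.\tag{20}$$

**Step 4: Newton steps.** Take $\zeta<\eta$ so small that $n^\zeta=o(hM\sqrt Q)$. Let $\hat D$ have columns $(\hat F(\hat\theta+h\mathbf e_i)-\hat F(\hat\theta))/h$. By (14) and (20), $\hat D=c_n(\Lambda+o_{\mathbb P}(1))$. Starting from $\theta^{(0)}=\hat\theta$, iterate
$$\theta^{(j+1)}=\theta^{(j)}-(\hat D^\top\hat D)^{-1}\hat D^\top\hat F(\theta^{(j)}).$$
By (13), (14) and (20), w.h.p. the iterates stay in $\mathcal V$ and
$$\|\theta^{(j+1)}-\theta_0\|\le\tfrac12\|\theta^{(j)}-\theta_0\|+\frac{Kn^\zeta}{M\sqrt Q}.$$
After $\lceil\log_2n\rceil$ steps, the error has the required order. We abort if the number of readings would exceed $n^{1-\mu\gamma+\eta}$. By Markov's inequality, this has vanishing probability. ∎

### 4.6. Proof of Theorem 4

(i) We may assume that $\eta<e(\delta)$. There are three cases.

- Suppose that $\alpha\le2$, or that $\alpha<2+\beta$ and $\delta\le1-\beta/\alpha$. Apply Theorem 2(i) with $N=[n^{\alpha(e(\delta)-\eta/2)}]$ and $m=[N^{1-\beta/\alpha+\eta'}]$. For small $\eta'>0$, we have $m=o(n^\delta)$.
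- Suppose that $2<\alpha<2+\beta$ and $\delta>1-\beta/\alpha$. Apply Proposition 1 with $\gamma$ close to $\beta$ and $\mu$ slightly larger than $(1-\delta)/\gamma$.
- Suppose that $\alpha\ge2+\beta$. Apply Proposition 1, with $\mu$ small, to the first $[n^\delta]$ observations.

In each case the tuning exponents are subject only to strict inequalities. They remain valid in a neighborhood of $(\alpha,d_0)$, and $e(\delta)$ is continuous in $(\alpha,d_0)$.

(ii) Summing geometric series gives
$$\Phi_n\le Km\Delta^{\alpha-\beta}\quad(\alpha<2+\beta),\qquad\Phi_n\le Kn\Delta^\alpha\quad(\alpha<2).$$
For $\alpha\ge2$, put $u=\min\{1,(\alpha-2)/\beta\}$. The inequality $\min(n,m2^{j\beta})\le n^{1-u}m^u2^{j\beta u}$ gives
$$\Phi_n\le Kn^{1-u}m^u\Delta^2\log(1/\Delta).$$
With $m=[n^\delta]$ and $\Delta=n^{-e(\delta)-\eta}$, these bounds show that $\Phi_n$ decreases like a negative power of $n$. So does $m\Delta^2$, because $e(\delta)\ge\delta/2$.

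By Theorem 3, the records under $\theta_0$ and $\theta_0-\Delta\mathbf e_i$ are asymptotically indistinguishable. The two events $\{|\check\theta_i-\theta_i|<\Delta/2\}$ are disjoint, so their probabilities under the respective parameters sum to at most $1+o(1)$. ∎
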